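# Tseng's extragradient methods in Hadamard manifolds: a short convergence proof under curvature conditions, and a counterexample without them

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khammahawong, Kumam, Chaipunya and Plubtieng asserted that three versions of Tseng's method converge for every solvable variational inequality with a pseudomonotone Lipschitz vector field on an Hadamard manifold. We show that this is false: on a three-dimensional Hadamard manifold, all three can cycle. We also give one short proof of a corrected theorem for the three methods. In constant curvature, the original assertion holds in full. In general, it holds under a condition linking the step size parameters, the curvature and the distance to a solution, and this condition is optimal up to an absolute constant. With restarts, the line search version converges on every Hadamard manifold.

**MSC:** 47J20; 53C20; 65K15; 90C33

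**Keywords:** Hadamard manifold; Pseudomonotone vector field; Tseng's extragradient method; Variational inequality; Counterexample

## 1 Introduction

Variational inequalities provide a common language for optimization and equilibrium problems. In a Hilbert space, Tseng's method [1] solves them by a projected step followed by an explicit correction. Tseng proved weak convergence for monotone Lipschitz operators, and Boţ, Csetnek and Vuong [2] treated pseudomonotone ones.

Németh [3] carried the problem over to an Hadamard manifold $M$. Given a nonempty, closed, geodesic convex set $K\subseteq M$ and a vector field $T$, one seeks $p\in K$ with

$$\langle Tp,\exp_p^{-1}y\rangle\ge 0,\qquad \forall y\in K. \tag{1}$$

We write $VIP(T,K)$ for the solution set. Following Chen, Liu and Chang [4], Khammahawong et al. [5] proposed three Tseng-type algorithms for (1). Their Theorems 1–3 assert convergence whenever $T$ is pseudomonotone and Lipschitz and a solution exists.

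The proofs use the inequality [5, Remark 2]

$$\langle v,\exp_x^{-1}y\rangle\le\langle v,\exp_x^{-1}z\rangle+\langle v,P_{x,z}\exp_z^{-1}y\rangle,\qquad x,y,z\in M,\ v\in T_xM,$$

where $P$ is parallel transport. Applied to $v$ and $-v$, it gives $\|\exp_x^{-1}y-\exp_x^{-1}z\|=d(y,z)$, so it holds only when $M$ is Euclidean. Kristály et al. [6] found similar hidden flatness assumptions elsewhere in the literature.

This gap cannot be closed. **Theorems 1–3 of [5] are false as stated, so they have no proof at full strength.** Theorem 2 below is a counterexample to all three. In their place we prove the following.

- In constant curvature, the three theorems hold with no further restriction (Theorem 1(i)). This covers the flat case, which contains all the examples of [5], and the real hyperbolic spaces.
- On any Hadamard manifold, they hold under the additional condition (9) (Theorem 1(ii)). The counterexample shows that (9) is optimal up to an absolute constant.
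- With restarts, the line search method converges on any Hadamard manifold under the original hypotheses (Corollary 1).

The convergence proof treats the three algorithms together. It reduces an iteration to two inequalities in one tangent space, and parallel transport plays no further part.

Several ingredients come from earlier work. Reading Tseng's step as a proximal step with a relative error is due to Solodov and Svaiter [7], and in flat space our argument is essentially the classical one. For $K=M$, the iteration is the corrected extragradient method of Zhang, Zhang and Sra [8]. They analyzed convex-concave problems by pairing a lower and an upper cosine inequality, as we do in Lemma 2(i). Martínez-Rubio et al. [9] showed that those iterates stay in a ball for suitable curvature-dependent steps. Hu et al. [10] studied related methods for monotone fields. For convex minimization, Louzeiro, Serra and Vieira [11] allow a fixed relative error in constant curvature by adding a projection step. The hyperbolic law of cosines has also been used for subgradient methods; see [12]. We have not found Lemma 2(ii) or the counterexample in the literature.

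Section 2 collects the geometric facts we need. Section 3 proves convergence, Section 4 gives the counterexample, and Section 5 concludes.

## 2 Preliminaries

Throughout, $M$ is a finite-dimensional Hadamard manifold, that is, a complete, simply connected Riemannian manifold of nonpositive sectional curvature. Its closed balls $B(p,R)$ are compact. The vector $\exp_y^{-1}x$ depends smoothly on $(y,x)$ and has norm $d(x,y)$. Parallel transport along the geodesic from $x$ to $y$ is denoted by $P_{y,x}$. The following facts are standard.

**Proposition 1** ([13]). *Let $p,x,y\in M$.*

(i) $\|\exp_y^{-1}x-\exp_y^{-1}p\|\le d(x,p)$.

(ii) *The function $\frac12d^2(\cdot,p)$ is smooth. Its gradient at $y$ is $-\exp_y^{-1}p$, and its Hessian at $p$ is the metric.*

(iii) *If the curvature is identically $-1$ and $\gamma$ is the angle at $y$ of the triangle $xyp$, then*
$$\cosh d(x,p)=\cosh d(x,y)\cosh d(y,p)-\sinh d(x,y)\sinh d(y,p)\cos\gamma .$$

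**Definition 1.** Let $\zeta(p,R)$ be the maximum over $B(p,R)$ of the largest eigenvalue of the Hessian of $\frac12d^2(\cdot,p)$.

This number is finite, is nondecreasing in $R$, and tends to $1$ as $R\to0$. In flat space, $\zeta\equiv1$. If the curvature is at least $-k^2$ on $B(p,R)$, Hessian comparison [13] gives $\zeta(p,R)\le kR\coth kR\le1+kR$. We use this last bound only in remarks.

**Definition 2.** A vector field $T$ is *pseudomonotone* on a set if, for all $x,y$ in that set,
$$\langle Tx,\exp_x^{-1}y\rangle\ge0\ \Longrightarrow\ \langle Ty,\exp_y^{-1}x\rangle\le0.$$
It is *$\Gamma$-Lipschitz* on the set if $\|P_{y,x}Tx-Ty\|\le\Gamma d(x,y)$ for all such $x,y$.

## 3 Main results

Let $T$ be defined on a set $D\supseteq K$ that contains the iterates. In [5], $D=K$ and the iterates are presumed to stay in $K$. One may equally take $D=M$. The assumptions are those of [5]:

- **(H1)** $VIP(T,K)\ne\emptyset$.
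- **(H2)** $T$ is pseudomonotone on $K$ and $\Gamma$-Lipschitz on $D$.

Given $x_n$, each algorithm finds $y_n\in K$ with

$$\langle \mu_nP_{y_n,x_n}Tx_n-\exp_{y_n}^{-1}x_n,\ \exp_{y_n}^{-1}y\rangle\ge0,\qquad\forall y\in K. \tag{2}$$

It stops if $y_n=x_n$, and otherwise sets

$$x_{n+1}=\exp_{y_n}\mu_n(P_{y_n,x_n}Tx_n-Ty_n). \tag{3}$$

Only the step sizes differ. Write $\Delta_n=\|P_{y_n,x_n}Tx_n-Ty_n\|$.

**Algorithm 1.** Take $0<\mu'\le\mu_n\le\mu''<1/\Gamma$.

**Algorithm 2.** Fix $\eta>0$ and $l,\tau\in(0,1)$. Let $\mu_n$ be the first of $\eta,\eta l,\eta l^2,\dots$ whose associated point $y_n$ satisfies $\mu_n\Delta_n\le\tau d(x_n,y_n)$.

**Algorithm 3.** Fix $\mu_0>0$ and $\tau\in(0,1)$. Let $\mu_{n+1}=\min\{\mu_n,\tau d(x_n,y_n)/\Delta_n\}$, with $\mu_{n+1}=\mu_n$ if $\Delta_n=0$.

Put $a_n=\exp_{y_n}^{-1}x_n$ and $b_n=\mu_n(P_{y_n,x_n}Tx_n-Ty_n)$. Then $x_n=\exp_{y_n}a_n$ and $x_{n+1}=\exp_{y_n}b_n$, and (2) reads

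$$\langle a_n-b_n,\exp_{y_n}^{-1}y\rangle\le\mu_n\langle Ty_n,\exp_{y_n}^{-1}y\rangle,\qquad\forall y\in K. \tag{4}$$

**Remark 1.** If the algorithm stops, then $a_n=b_n=0$, and $x_n$ is a solution by (4). We therefore consider an arbitrary infinite sequence generated by one of the algorithms. Uniqueness of $y_n$ is not needed. The three lemmas below assume (H1)–(H2).

The first lemma contains all that we use about the step sizes.

**Lemma 1.** *We have $\inf_n\mu_n>0$, and there are $\theta\in(0,1)$ and $N\ge0$ such that*

$$\|b_n\|\le\theta\|a_n\|,\qquad\forall n\ge N. \tag{5}$$

*Proof.* Note that $\|b_n\|=\mu_n\Delta_n$ and $\Delta_n\le\Gamma\|a_n\|$. For Algorithm 1, take $\theta=\mu''\Gamma$ and $N=0$.

Algorithm 2 accepts every trial step that is at most $\tau/\Gamma$, so $\mu_n\ge\min\{\eta,l\tau/\Gamma\}$. Take $\theta=\tau$ and $N=0$.

In Algorithm 3, $\mu_n$ is nonincreasing and at least $\min\{\mu_0,\tau/\Gamma\}$, so $\mu_n/\mu_{n+1}\to1$. Since $\|b_n\|\le\tau(\mu_n/\mu_{n+1})\|a_n\|$, any $\theta\in(\tau,1)$ works for large $N$. ∎

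Fix any $\theta$ and $N$ satisfying (5), and put $c_\theta=\sqrt{(1+\theta)/(1-\theta)}$.

**Lemma 2.** *Let $p\in VIP(T,K)$, $d_n=d(x_n,p)$ and $n\ge N$.*

(i) *On every Hadamard manifold,*
$$d_{n+1}^2\le d_n^2-\bigl(1-\theta^2\zeta(p,c_\theta d_n)\bigr)\|a_n\|^2. \tag{6}$$

(ii) *If the curvature is identically $-k^2<0$, then*
$$\cosh kd_{n+1}\le\cosh kd_n-(1-\theta)\bigl(\cosh k\|a_n\|-1\bigr). \tag{7}$$

*Proof.* Write $a=a_n$, $b=b_n$ and $q=\exp_{y_n}^{-1}p$. Pseudomonotonicity gives $\langle Ty_n,q\rangle\le0$, so (4) yields

$$\langle a,q\rangle\le\langle b,q\rangle. \tag{8}$$

(i) By Proposition 1(i), (8) and (5),
$$d_n^2\ge\|a\|^2+\|q\|^2-2\langle b,q\rangle\ge\|a\|^2+\|q\|^2-2\theta\|a\|\|q\|\ge(1-\theta^2)\max\{\|a\|,\|q\|\}^2 .$$
Hence $\|q\|+\|b\|\le c_\theta d_n$, and the geodesic from $y_n$ to $x_{n+1}$ lies in $B(p,c_\theta d_n)$. Taylor's formula along it gives
$$d_{n+1}^2\le\|q\|^2-2\langle b,q\rangle+\zeta(p,c_\theta d_n)\|b\|^2 .$$
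Now (6) follows from the first lower bound for $d_n^2$ and (5).

(ii) Rescaling the metric preserves (5) and (8), so assume $k=1$. Write $\|a\|=\alpha$ and $\|b\|=t\alpha$, where $0\le t\le\theta$. Let $j(r)=(\sinh r)/r$, with $j(0)=1$; this function is increasing. Let $u=q\tanh\|q\|/\|q\|$, with $u=0$ if $q=0$. Proposition 1(iii), (8) and $\langle b,u\rangle\le t\alpha$ give

$$\begin{aligned}
\frac{\cosh d_n-\cosh d_{n+1}}{\cosh\|q\|}
&=\cosh\alpha-\cosh t\alpha-j(\alpha)\langle a,u\rangle+j(t\alpha)\langle b,u\rangle\\
&\ge\cosh\alpha-\cosh t\alpha-t\alpha\bigl(j(\alpha)-j(t\alpha)\bigr)\\
&=\cosh\alpha-t\sinh\alpha-e^{-t\alpha}\\
&\ge(1-t)(\cosh\alpha-1).
\end{aligned}$$

The last step uses the convexity bound $e^{-t\alpha}\le1-t+te^{-\alpha}$. Since $\cosh\|q\|\ge1$, we obtain (7). ∎

**Lemma 3.** *If $\{x_n\}$ is bounded and $\|a_n\|\to0$, then $\{x_n\}$ converges to a solution of (1).*

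*Proof.* Let $p$ be the limit of a subsequence of $\{x_n\}$. Along it, $y_n\to p$, so $p\in K$. By Lemma 1, $\|a_n-b_n\|/\mu_n\to0$. Dividing (4) by $\mu_n$ and passing to the limit shows that $p\in VIP(T,K)$.

Every sufficiently small $\delta>0$ satisfies $\theta^2\zeta(p,c_\theta\delta)<1$. The sequence visits $B(p,\delta)$ at some time $n\ge N$, and by (6) it never leaves afterwards. Thus $x_n\to p$. ∎

**Theorem 1.** *Assume (H1)–(H2), and let $\{x_n\}$ be generated by Algorithm 1, 2 or 3. Then $\{x_n\}$ converges to a solution of (1) in each of the following cases:*

(i) *$M$ has constant curvature;*

(ii) *for some $p\in VIP(T,K)$ and some $\theta,N$ as in (5),*
$$\theta^2\,\zeta\bigl(p,c_\theta\,d(x_N,p)\bigr)<1. \tag{9}$$

*Proof.* Under (9), induction with (6) shows that $d(x_n,p)$ is nonincreasing for $n\ge N$. Summing (6) then gives $\sum\|a_n\|^2<\infty$. This includes the flat case, where (9) always holds. In constant negative curvature, (7) gives the same two conclusions. Lemma 3 completes the proof. ∎

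**Remark 2.** For Algorithms 1 and 2 we have $N=0$. So (9) holds for any given $x_0$ once $\mu''\Gamma$, respectively $\tau$, is small enough. It also holds for any admissible parameters once $x_0$ is close enough to a given solution. If the curvature is at least $-k^2$, it suffices that $\theta^2(1+kc_\theta d(x_0,p))<1$.

The familiar doubling trick removes the need to verify (9).

**Corollary 1.** *Assume (H1)–(H2), on any Hadamard manifold. Run Algorithm 2, but halve $\tau$ and restart from $x_0$ whenever the current run satisfies*
$$d^2(x_n,x_0)+\sum_{i<n}d^2(x_i,y_i)>1/\tau .$$
*Then there are finitely many restarts, and the last run stops at or converges to a solution of (1).*

*Proof.* Fix a solution $p$ and let $R=d(x_0,p)$. Suppose $\tau$ is so small that $c_\tau\le2$ and $\tau^2\zeta(p,2R)\le\frac12$. Then (6) gives $d(x_n,p)\le R$ and $\sum\|a_i\|^2\le2R^2$, so the tested quantity is at most $6R^2$. Hence no restart occurs once $\tau$ is small enough. If the last run is infinite, it is bounded and has $\sum\|a_i\|^2\le1/\tau$, so Lemma 3 applies. ∎

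## 4 A counterexample

We now show that (H1)–(H2) alone do not imply convergence.

**Theorem 2.** *Let $0<\Gamma\le10^{-2}$ and $k=2\cdot10^4\,\Gamma^{-2}$. There exist*

- *a three-dimensional Hadamard manifold $M$ with curvature in $[-k^2,0]$,*
- *a smooth, pseudomonotone, $\Gamma$-Lipschitz vector field $T$ on $K=M$ with $VIP(T,M)=\{o\}$, and*
- *a point $x_0$ with $d(x_0,o)\le2$*

*such that Algorithm 1 with $\mu_n\equiv1$, Algorithm 2 with $\eta=1$, and Algorithm 3 with $\mu_0=1$ all generate the same nonconstant periodic sequence. Here $\tau\in[\Gamma,1)$ and $l\in(0,1)$ are arbitrary.*

For $K=M$ and $\mu_n=1$, condition (2) says that $P_{y_n,x_n}Tx_n=\exp_{y_n}^{-1}x_n$. The iteration is therefore

$$y_n=\exp_{x_n}(-Tx_n),\qquad x_{n+1}=\exp_{y_n}\bigl(\exp_{y_n}^{-1}x_n-Ty_n\bigr). \tag{10}$$

Our orbit circles an axis while zigzagging parallel to it. The correction $b_n$ is much shorter than $a_n$, but it points in a direction in which geodesics bend strongly away from the axis. This cancels the inward progress of the method.

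**The manifold.** Put $\varepsilon=\Gamma/100\le10^{-4}$ and $A=10\varepsilon$, so that $k=2\varepsilon^{-2}$. Let $M=\mathbb R^3$, with cylindrical coordinates $(\rho,\phi,z)$, origin $o$, and metric

$$d\rho^2+\rho^2d\phi^2+f(\rho)^2dz^2,\qquad f(\rho)=\frac{\cosh k\rho}{\cosh k}.$$

This is a warped product in the sense of Bishop and O'Neill [14]. It is smooth across the axis, and it is complete because $f\ge f(0)>0$. Its curvature operator is diagonal on the coordinate planes, whose sectional curvatures are $0$, $-f''/f$ and $-f'/(\rho f)$. These lie in $[-k^2,0]$, so $M$ is an Hadamard manifold with the required curvature.

The fields $\partial_\phi$ and $\partial_z$ are Killing fields. Also $f(1)=1$, and

$$\operatorname{grad}\rho=\partial_\rho,\qquad \operatorname{Hess}\rho=\rho\,d\phi^2+ff'\,dz^2,\qquad S:=f'(1)=k\tanh k>\varepsilon^{-2}. \tag{11}$$

**The vector field.** Fix three smooth functions on $\mathbb R$:

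- $\chi$ takes values in $[0,1]$, equals $1$ near $1$, vanishes outside $[\frac12,1+\frac1k]$, and has $|\chi'|\le3$ on $[0,1]$;
- $\nu$ is even, takes values in $[0,1]$, equals $1$ on $[-1,1]$, vanishes outside $[-2,2]$, and has $|\nu'|\le2$;
- $\xi$ takes values in $[-1,1]$, equals $1$ near $0$, and satisfies $\xi(r+1)=-\xi(r)$ and $|\xi'|\le3$.

For parameters $\lambda>0$, $\omega\in[\frac12,2]$ and $s=\pi/m$, with $m$ a positive integer, define

$$\Lambda(\rho)=\lambda\rho+\varepsilon\int_0^\rho\chi'(r)^2\,dr,\qquad \psi=\phi+\frac s\omega\int_1^\rho\frac{\Lambda(r)}{r^2}\,dr,$$

$$g=Az+\varepsilon s\,\chi(\rho)\,\nu(z/s)\,\xi(\psi/s),\qquad F=s\omega\,\partial_\phi+s^2\Lambda\,\partial_\rho+g\,\partial_z .$$

The function $g$ is well defined because $\xi$ has period $2$. For $\rho<\frac12$, the field $F$ is linear in Cartesian coordinates. Thus $F$ is smooth, and its only zero is $o$.

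Regarding $g$ as a function of $(\rho,\psi,z)$, we have

$$8\varepsilon\le g_z\le12\varepsilon,\qquad|g_\psi|\le3\varepsilon,\qquad|g_\rho|\le\varepsilon s|\chi'|. \tag{12}$$

Since $f'/f\le k$, wherever $g_\psi$ or $g_\rho$ is nonzero we also have

$$\rho\ge\tfrac12,\qquad f\le3,\qquad|g|\le21\varepsilon s. \tag{13}$$

**Lemma 4.** *The field $F$ is pseudomonotone on $M$.*

*Proof.* Along a nonconstant geodesic $\gamma$, put $v=f\dot z$, $w^2=\dot\rho^2+\rho^2\dot\phi^2$ and
$$\Phi=\langle F,\dot\gamma\rangle=s\omega\rho^2\dot\psi+gfv .$$
The inner product of a Killing field with $\dot\gamma$ is constant. Hence, by (11)–(13),

$$\begin{aligned}
\dot\Phi&=s^2\bigl(\Lambda'\dot\rho^2+\Lambda\rho\dot\phi^2+\Lambda ff'\dot z^2\bigr)+fvg_\rho\dot\rho+g_zv^2+fvg_\psi\dot\psi\\
&\ge s^2\lambda w^2+\varepsilon\bigl((s\chi'\dot\rho)^2-3|s\chi'\dot\rho||v|+8v^2\bigr)+fvg_\psi\dot\psi\\
&\ge s^2\lambda w^2+5\varepsilon v^2+fvg_\psi\dot\psi .
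\end{aligned}$$

Near the axis the last term is absent, and the resulting bound for $\dot\Phi=\langle\nabla_{\dot\gamma}F,\dot\gamma\rangle$ extends to the axis by continuity. At a zero of $\Phi$ off the axis, $\dot\psi=-gfv/(s\omega\rho^2)$, so
$$|fvg_\psi\dot\psi|=\frac{f^2|g||g_\psi|}{s\omega\rho^2}\,v^2\le 9\cdot21\cdot3\cdot8\,\varepsilon^2v^2\le\varepsilon v^2 .$$

Thus $\dot\Phi>0$ at every zero of $\Phi$, and so $\Phi(0)\ge0$ implies $\Phi(1)>0$. For the geodesic with $\gamma(0)=x$ and $\gamma(1)=y$, we have $\Phi(0)=\langle Fx,\exp_x^{-1}y\rangle$ and $\Phi(1)=-\langle Fy,\exp_y^{-1}x\rangle$. ∎

The isometry $\sigma(\rho,\phi,z)=(\rho,\phi-s,-z)$ has order $2m$. It preserves $F$, because $g\circ\sigma=-g$.

**Lemma 5.** *For all large $m$, there are $\lambda>0$, $\omega\in[\frac12,2]$ and $t\in(-1,1)$, with $\lambda$ bounded independently of $m$, such that iteration (10) for $F$, started at $x_0=(1,0,st)$, satisfies $x_n=\sigma^nx_0$. All the points $x_n,y_n$ lie in $\{\rho\le2,\ |z|\le s\}$.*

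*Proof.* For now, let $s$ be a real variable near $0$, and consider the fields
$$F_\pm=s\omega\,\partial_\phi+s^2\Lambda\,\partial_\rho+(Az\pm\varepsilon s)\,\partial_z .$$
Define
$$x=(1,0,st),\quad y=\exp_x(-F_+x),\quad a=\exp_y^{-1}x,\quad b=a-F_-y,\quad x^+=\exp_yb .$$
These depend smoothly on $(s,\omega,t,\lambda)$. Put $\alpha=At+\varepsilon$ and $\beta=A\alpha+2\varepsilon$. In the coordinates $(\rho,\phi,z)$, up to errors $O(s^2)$,

$$y=(1,-s\omega,s(t-\alpha)),\qquad a=(0,s\omega,s\alpha),\qquad b=(0,0,s\beta), \tag{14}$$

and hence $x^+=(1,-s\omega,s(t-\alpha+\beta))+O(s^2)$.

We need the radial coordinate to second order. Expand $\rho\circ\exp_y$ at the vectors $b$ and $a$, subtract, and use (11):

$$\begin{aligned}
\rho(x^+)-1&=-d\rho(F_-y)+\tfrac12\operatorname{Hess}\rho(b,b)-\tfrac12\operatorname{Hess}\rho(a,a)+O(s^3)\\
&=s^2\Bigl(\tfrac12S(\beta^2-\alpha^2)-\tfrac12\omega^2-\Lambda(1)\Bigr)+O(s^3).
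\end{aligned}$$

For $s\ne0$, the equation $x^+=\sigma x$ follows from the vanishing of
$$G=\Bigl(\frac{\phi(x^+)+s}{s},\ \frac{z(x^+)+st}{s},\ \frac{\rho(x^+)-1}{s^2}\Bigr).$$
By the expansions above, $G$ extends smoothly to $s=0$. With $E=2-A+A^2\in(1,2)$,
$$G|_{s=0}=\Bigl(1-\omega,\ \ Et+(1+A)\varepsilon,\ \ \tfrac12S(\beta^2-\alpha^2)-\tfrac12\omega^2-\Lambda(1)\Bigr).$$

The first two components vanish at $\omega_0=1$ and $t_0=-(1+A)\varepsilon/E$. There $\beta=4\varepsilon/E>2\varepsilon$ and $\alpha=(1-A)\beta/2$, so
$$S(\beta^2-\alpha^2)>3S\varepsilon^2>3.$$
Since $\Lambda(1)-\lambda$ is a constant in $[0,5\varepsilon]$, the third component vanishes at some $\lambda_0>1-5\varepsilon>0$.

At this zero, the Jacobian of $G$ in $(\omega,t,\lambda)$ is triangular with diagonal $(-1,E,-1)$. The implicit function theorem gives, for all small $s$, a zero $(\omega,t,\lambda)$ of $G$ that tends to $(1,t_0,\lambda_0)$ as $s\to0$.

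Take these parameters with $s=\pi/m$ and $m$ large. At $x$ we have $\chi=\nu=\xi=1$, so $Fx=F_+x$. By (14), as $m\to\infty$,
$$\rho(y)\to1,\qquad \psi(y)/s\to-1,\qquad z(y)/s\to-(3-A)\varepsilon/E\in(-1,1).$$
At $y$ we therefore have $\chi=\nu=1$ and $\xi=-1$, so $Fy=F_-y$. Thus (10) for $F$ maps $x$ to $\sigma x$. Since $\sigma$ is an isometry preserving $F$, it follows that $x_n=\sigma^nx$ and $y_n=\sigma^ny$. ∎

It remains to make the field globally Lipschitz without changing it on the orbit.

*Proof of Theorem 2.* Use the parameters of Lemma 5 and let $h_0=\nu(\rho/2)\,\nu(z/\sqrt s)$. In the estimates below, $\varepsilon$ is fixed and $s\to0$.

On the support of $h_0$ we have $\rho\le4$ and $|g|\le20\varepsilon\sqrt s+\varepsilon s$. There the fields $\partial_\phi$, $\Lambda\partial_\rho$, $\partial_z$ and their covariant derivatives are bounded independently of $s$. Since $\|\operatorname{grad}z\|=1/f$, we get on this support
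$$\|F\|\le20\varepsilon f\sqrt s+O(s),\qquad\|\operatorname{grad}h_0\|\le1+\frac{2}{f\sqrt s}.$$
Where $g_\psi\ne0$, we have $\|\operatorname{grad}\psi\|\le2+O(s)$. So (12) and (13) give, in operator norm,
$$\|\nabla F\|\le f\|\operatorname{grad}g\|+O(\sqrt s)\le12\varepsilon+18\varepsilon+O(\sqrt s)$$
on the same support. Hence $\|\nabla(h_0F)\|\le70\varepsilon+O(\sqrt s)$ on all of $M$. Fix $m$ so large that this is at most $99\varepsilon$ and $s<1$.

Let $\{\kappa_i\}_{i\ge1}$ be a smooth, locally finite partition of unity with compact supports. Choose $\delta_i>0$ with $\delta_i\sup\|\nabla((1-h_0)\kappa_iF)\|\le2^{-i}\varepsilon$, and set
$$h=h_0+(1-h_0)\sum_i\delta_i\kappa_i,\qquad T=hF .$$
Then $\|\nabla T\|\le100\varepsilon=\Gamma$, and integration along geodesics shows that $T$ is $\Gamma$-Lipschitz. Since $h>0$, Lemma 4 shows that $T$ is pseudomonotone. Its only zero is $o$, so $VIP(T,M)=\{o\}$.

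We have $h=1$ at all the points $x_n,y_n$ of Lemma 5. Therefore Algorithm 1 with $\mu_n\equiv1<1/\Gamma$ generates $x_n=\sigma^nx_0$, which has period $2m$. Also $d(x_0,o)\le1+s|t|\le2$.

Finally, $\Delta_n\le\Gamma d(x_n,y_n)\le\tau d(x_n,y_n)$. So Algorithm 2 always accepts $\eta=1$, and Algorithm 3 never changes $\mu_0=1$. Both generate the same periodic sequence. ∎

**Remark 3.** In this example, (5) holds with $\theta=\Gamma$ and $N=0$, and
$$\theta^2\zeta\bigl(o,c_\theta d(x_0,o)\bigr)\le\Gamma^2(1+3k)<10^5 .$$
Thus the constant $1$ in (9) cannot be replaced by $10^5$, however small $\theta$ is. In particular, no positive bound on $\mu''\Gamma$ or on $\tau$ ensures convergence on all Hadamard manifolds.

## 5 Conclusions

Pseudomonotonicity, Lipschitz continuity and solvability do not guarantee convergence of the algorithms of [5] on a general Hadamard manifold. They do in constant curvature, under condition (9), or when restarts are added to the line search. All three positive results rest on the relations (4) and (5) in a single tangent space. We have not determined whether the unrestricted statement holds for monotone fields, or on all Hadamard surfaces.

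## References

1. Tseng, P.: A modified forward-backward splitting method for maximal monotone mappings. SIAM J. Control Optim. 38(2), 431–446 (2000)
2. Boţ, R.I., Csetnek, E.R., Vuong, P.T.: The forward-backward-forward method from continuous and discrete perspective for pseudo-monotone variational inequalities in Hilbert spaces. Eur. J. Oper. Res. 287(1), 49–60 (2020)
3. Németh, S.Z.: Variational inequalities on Hadamard manifolds. Nonlinear Anal. 52(5), 1491–1498 (2003)
4. Chen, J., Liu, S., Chang, X.: Modified Tseng's extragradient methods for variational inequality on Hadamard manifolds. Appl. Anal. (2019). doi:10.1080/00036811.2019.1695783
5. Khammahawong, K., Kumam, P., Chaipunya, P., Plubtieng, S.: New Tseng's extragradient methods for pseudomonotone variational inequality problems in Hadamard manifolds. Fixed Point Theory Algorithms Sci. Eng. (2021)
6. Kristály, A., Li, C., López, G., Nicolae, A.: What do 'convexities' imply on Hadamard manifolds? J. Optim. Theory Appl. 170(3), 1068–1074 (2016)
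7. Solodov, M.V., Svaiter, B.F.: A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator. Set-Valued Anal. 7, 323–345 (1999)
8. Zhang, P., Zhang, J., Sra, S.: Sion's minimax theorem in geodesic metric spaces and a Riemannian extragradient algorithm. arXiv:2202.06950
9. Martínez-Rubio, D., Roux, C., Criscitiello, C., Pokutta, S.: Accelerated methods for Riemannian min-max optimization ensuring bounded geometric penalties. arXiv:2305.16186
10. Hu, Z., Wang, G., Wang, X., Wibisono, A., Abernethy, J., Tao, M.: Extragradient type methods for Riemannian variational inequality problems. arXiv:2309.14155
11. Louzeiro, M.S., Serra, R., Vieira, S.: Inexact proximal method on Hadamard manifolds. arXiv:2611.26873
12. Bento, G.C., Cruz Neto, J.X., Lopes, J.O., Melo, I.D.L.: Subgradient methods on manifolds with lower bounded curvature. arXiv:2605.24780
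13. Sakai, T.: Riemannian Geometry. Translations of Mathematical Monographs, vol. 149. Am. Math. Soc., Providence (1996)
14. Bishop, R.L., O'Neill, B.: Manifolds of negative curvature. Trans. Am. Math. Soc. 145, 1–49 (1969)
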